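# The Price of Boundaries in Entropy and Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor estimators of entropy and mutual information are biased near discontinuities of the density. For $d$-dimensional densities that are smooth off a set of bounded surface area, Gao, Oh and Viswanath bounded the $\ell_2$ error of these estimators by roughly $N^{-1/d}$. They also proved a minimax lower bound of $N^{-8/(d+8)}+N^{-1/2}$ and left the gap open for $d\ge3$. We show that neither bound is the minimax rate. For a smooth density truncated to an unknown set, the minimax rate for entropy is exactly $N^{-2/(d+2)}$, with no assumption on the boundary beyond its area. For positive densities with jumps, the rate for both entropy and mutual information is $N^{-1/d}e^{-\kappa\sqrt{\log N}}$ up to logarithms, with an explicit $\kappa$. In both settings, every estimator that is as insensitive to a single sample as the standard nearest neighbor ones is held to $N^{-1/d}$. The method also gives the minimax rate, up to logarithms, over every Besov ball of densities bounded above and below.

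## 1 Introduction

Entropy and mutual information measure uncertainty and dependence, and in applications they have to be estimated from samples. For continuous variables, the usual tools are the entropy estimator of Kozachenko and Leonenko (KL) [14] and the mutual information estimator of Kraskov, Stögbauer and Grassberger (KSG) [15]. Both treat the density as constant between a sample and its $k$-th nearest neighbor ($k$-NN). This fails at the edge of the support and wherever the density jumps. A fraction of about $N^{-1/d}$ of the $N$ samples is affected, and the resulting error is known as *boundary bias*.

Gao, Oh and Viswanath [7] built their analysis of both estimators around this effect. They assumed that the density is smooth outside a set of finite surface area and obtained an $\ell_2$ error of $N^{-1/d}$ up to logarithms. Their minimax lower bound matches this only for $d\le2$. They asked for the gap to be closed, and suggested that stronger lower bounds might hold for estimators confined to a fixed number of neighbors. The underlying question is whether boundary bias belongs to the method or to the problem. The answer depends on the kind of boundary.

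**Main results.** Let $d\ge3$.

- The worst-case error of the KL and KSG estimators is $N^{-1/d}$ up to logarithms. The lower bound holds for every estimator on which one sample has influence at most $\mathrm{polylog}(N)/N$ (Theorems 1 and 2).
- For a smooth density truncated to an unknown set of bounded surface area, the minimax rate for entropy is $N^{-2/(d+2)}$ up to constants. In high dimension this nearly doubles the nearest neighbor exponent (Theorem 3).
- If the density can jump between positive values, the exponent $1/d$ is optimal, but the rate $N^{-1/d}$ is not. For positive densities the exact improvement is a factor $e^{-\kappa\sqrt{\log N}}$, up to logarithms (Theorem 4).
- The same factor appears over Besov balls, where we find the rate for every smoothness $s$ and every norm index $p$ (Theorem 5).

### 1.1 KL and KSG Estimators

Let $Z_1,\dots,Z_N$ be i.i.d. with density $f$ on $\Omega=[0,1]^d$. The entropy is $H(f)=\int\varphi(f)$, where $\varphi(u)=-u\log u$. If $Z=(X,Y)$, with dimensions $d_x,d_y\ge1$ adding to $d$, the mutual information is $I(f)=H(f_X)+H(f_Y)-H(f)$.

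Let $\rho_i$ be the distance from $Z_i$ to its $k$-th nearest neighbor, $v_d$ the volume of the unit ball, and $\psi$ the digamma function. The estimators are

$$
\widehat H_{\rm KL}=\frac1N\sum_{i=1}^N\log(Nv_d\rho_i^d)-\psi(k),
$$

$$
\widehat I_{\rm KSG}=\psi(k)+\log N-\frac1N\sum_{i=1}^N\big(\psi(n_{x,i}+1)+\psi(n_{y,i}+1)\big).
$$

Here $n_{x,i}=\#\{j\ne i:\|X_j-X_i\|\le\rho_i\}$, and $n_{y,i}$ is defined in the same way. KL may use any norm, while KSG uses the $\ell_\infty$ norm.

For $T\in\{H,I\}$ and a class $\mathcal F$ of densities, the minimax $\ell_2$ error is

$$
R_N(T;\mathcal F)=\inf_{\widehat T}\sup_{f\in\mathcal F}\big(\mathbb E_f(\widehat T-T(f))^2\big)^{1/2}.
$$

All statements are for sufficiently large $N$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on fixed parameters, such as $d$, $k$ and those of the class. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide fixed powers of $\log N$.

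### 1.2 Outline of this paper

Section 2 treats the nearest neighbor estimators. Section 3 gives the minimax rates and the ideas behind them. Section 4 covers Besov classes, and Section 5 discusses earlier work. The proofs are in Sections 6 through 10.

## 2 Convergence Rate of Fixed $k$-NN Estimators

Fix $0<a<1<b$ and $L>0$.

**Assumption 1.** The class $\mathcal P$ consists of the densities $f$ on $\Omega$ with the following properties.

- (a) $f$ takes values in $\{0\}\cup[a,b]$ almost everywhere.
- (b) There is a closed set $\Gamma$ of $(d-1)$-dimensional Hausdorff measure at most $L$ such that $f$ is twice continuously differentiable on $(0,1)^d\setminus\Gamma$, with Hessian norm at most $L$.
- (c) When mutual information is being estimated, $f_X$ and $f_Y$ also satisfy (a).

Parts (a) and (b) are Assumption 1 of [7], with the constants fixed and the support placed in the unit cube. The tail condition there amounts to a lower bound on $f$ over its support [25]. Part (c) follows from the bound on conditional densities in [7], after decreasing $a$.

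Two subclasses separate the two kinds of boundary.

- $\mathcal P_{\rm tr}$ contains the $f\in\mathcal P$ of the form $f=g\mathbf 1_S$, where $g:\Omega\to[a,b]$ is $L$-Lipschitz. Both $g$ and $S$ are unknown. Uniform distributions and truncated Gaussians are the standard examples.
- $\mathcal P_+$ contains the $f\in\mathcal P$ with $f\ge a$ on $\Omega$. The support is then known, but $f$ may jump inside it.

### 2.1 Upper Bound

**Theorem 1.** *Let $d\ge2$ and fix $k\ge1$. The KL and KSG estimators have $\ell_2$ error $\widetilde O(N^{-1/d})$ uniformly over $\mathcal P$.*

This rate was obtained in [7] for truncated versions of the estimators. That argument passes from the area of $\Gamma$ to the volume of a neighborhood of $\Gamma$, a step that is not uniform over $\mathcal P$. A minimax comparison needs uniformity, so we include a proof.

### 2.2 Lower Bound

Call an estimator *$V$-stable* if, for Lebesgue almost every $(z_1,\dots,z_N,z')$, replacing any $z_i$ by $z'$ changes it by at most $V/N$.

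**Theorem 2.** *Let $d\ge2$ and $V\ge1$. Every $V$-stable estimator of $H$ has absolute bias $\gtrsim(NV)^{-1/d}$ at some uniform distribution in $\mathcal P_{\rm tr}$. Every $V$-stable estimator of $H$ or of $I$ has absolute bias $\gtrsim(NV)^{-1/d}$ at some density in $\mathcal P_+$.*

By Lemma 2 below, KSG is $O(\log N)$-stable, and so is KL after a negligible change. Theorem 1 is therefore tight up to logarithms. The same lemma covers any sample average of a polylogarithmically bounded function of a point and its $k$ nearest neighbors. No boundary correction of that form can gain more than logarithmic factors.

## 3 Minimax Rates

### 3.1 Truncated Densities

**Theorem 3.** *For $d\ge3$,*

$$
R_N(H;\mathcal P_{\rm tr})\asymp N^{-2/(d+2)}.
$$

*The same holds for $I$ when $|d_x-d_y|\le1$.*

The estimator does not try to find $S$. Since $f^2=fg$, any pilot estimate $\hat g$ with values in $[a,b]$ satisfies

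$$
H(f)=-\int f\log g=1-\int f\log\hat g-\int\frac{f^2}{\hat g}+O\Big(\int f\,(g-\hat g)^2\Big). \tag{1}
$$

The quadratic term is estimated from pairs of samples at distance $N^{-2/(d+2)}$, far below the typical nearest neighbor distance.

The main difficulty is the pilot, because $S$ may have holes too small to be seen. On a small cube, the ratio $\int f^2/\int f$ is close to $g$ whatever the shape of $S$. Measuring $\int f^2$ at a finite resolution can only decrease this ratio. We exploit this one-sided error by taking a maximum over scales.

### 3.2 Densities with Jumps

For $0<\beta\le1/2$, define

$$
q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \kappa(\beta)=2\sqrt{\beta(1-2\beta)\log(1/q)}.
$$

**Theorem 4.** *Let $d\ge3$, $T\in\{H,I\}$ and $\kappa=\kappa(1/d)=\frac2d\sqrt{(d-2)\log(1/q)}$. Then*

$$
R_N(T;\mathcal P_+)=\widetilde\Theta\big(N^{-1/d}e^{-\kappa\sqrt{\log N}}\big).
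$$

*Over the whole class,*

$$
\frac{N^{-1/d}e^{-\kappa\sqrt{\log N}}}{\log N}\lesssim R_N(T;\mathcal P)=\widetilde O\big(N^{-1/d}e^{-\frac\kappa2\sqrt{\log N}}\big).
$$

To see where $\kappa$ comes from, put $\beta=1/d$. The integral of a bounded polynomial of degree $m$ in $f$ can be estimated with error about $N^{-\beta-\beta(1-2\beta)/m}$. The degree $m$ Chebyshev coefficient of $\varphi$ on $[a,b]$ is about $q^m$. The product is largest near

$$
m_*=\sqrt{\beta(1-2\beta)\log N/\log(1/q)}, \tag{2}
$$

where it equals $N^{-\beta}e^{-\kappa(\beta)\sqrt{\log N}}$. Our estimator uses a different cell size for each degree, and the lower bound matches about $m_*$ moments.

### 3.3 Comparing the Bounds

For entropy in dimension $d\ge3$, and ignoring logarithms, the results are as follows.

| Class | KL estimator | Minimax rate |
|---|---|---|
| $\mathcal P_{\rm tr}$ | $N^{-1/d}$ | $N^{-2/(d+2)}$ |
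| $\mathcal P_+$ | $N^{-1/d}$ | $N^{-1/d}e^{-\kappa\sqrt{\log N}}$ |
| $\mathcal P$ | $N^{-1/d}$ | $N^{-1/d}e^{-\Theta(\sqrt{\log N})}$ |

In each row the minimax rate exceeds the lower bound of [7] by a power of $N$. It also improves on the KL estimator by more than any power of $\log N$.

For the whole class $\mathcal P$ we do not determine the constant in the exponential, which lies between $\kappa/2$ and $\kappa$. We have not optimized the logarithmic factors in Theorems 4 and 5, and we make no claim for those estimators at moderate $N$.

## 4 Besov Classes

A bound on surface area is a form of smoothness measured in $L^1$. We now allow any order of smoothness in any $L^p$.

**Assumption 2.** Let $s>0$, $1\le p\le\infty$ and $r=\lfloor s\rfloor+1$. The class $\mathcal B(s,p)$ consists of the densities on $\Omega$ with $a\le f\le b$ and $\|\Delta_v^rf\|_p\le L|v|^s$ for all $v\in\mathbb R^d$. Here $\Delta_v^r$ is the $r$-th difference with step $v$, and the norm is taken where this difference is defined.

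**Theorem 5.** *Let $T\in\{H,I\}$ and $\beta=\min\{sp/d,\,1/2\}$. Then*

$$
R_N(T;\mathcal B(s,p))=\widetilde\Theta\Big(N^{-4s/(4s+d)}+N^{-\beta}e^{-\kappa(\beta)\sqrt{\log N}}\Big).
$$

*Given $a$, $b$ and $0<s_0\le s_1$, a single estimator attains the upper bound for all $s\in[s_0,s_1]$, all $p$ and all $L$.*

When $\beta=1/2$, the second term is $N^{-1/2}$. The classical rate $N^{-4s/(4s+d)}+N^{-1/2}$ for smooth functionals is thus valid, up to logarithms, exactly when $sp/d\ge\min\{1/2,4s/(4s+d)\}$. For $p=2$ it fails for every $s<d/4$, even though $\varphi$ is analytic on the range of $f$.

## 5 Related Work

The rate $N^{-4s/(4s+d)}+N^{-1/2}$ goes back to Bickel and Ritov [3] and Birgé and Massart [4]. The upper bound at low smoothness rests on estimators of cubic functionals [13, 23], and adaptation is studied in [20]. Expansion around a pilot, as in (1), and our handling of low-degree terms in Section 10 come from this line of work. When the density can approach zero continuously, entropy is not a smooth functional and other rates appear [9, 11, 25]. Goldenshluger and Lepski [8] study norms of densities over Nikolskii classes on $\mathbb R^d$, also without a lower bound on the density.

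The closest earlier lower bound is due to Zhao and Lai [26]. They treat the Kullback–Leibler divergence for densities bounded away from zero on supports of bounded surface area, and show that the exponent $1/d$ of the $k$-NN estimator is optimal up to a factor $N^{o(1)}$. The exponent in Theorem 4 is therefore anticipated by their work. What Theorem 4 adds is the size of the subpolynomial factor, an estimator that gains it, and the case of mutual information.

Boundary corrections under further regularity of the support appear in [21]. Weighted $k$-NN estimators are efficient for sufficiently smooth densities [2].

The pairing of polynomial approximation with moment matching originates with Lepski, Nemirovski and Spokoiny [17]. It was applied to entropy in [9, 12, 24], and moment matching has recently been used for regression with a rough design [1]. We also use Stone's cone argument [22], Marton's sequential coupling [18] and Lepski's selection rule [16]. The $O(\log N)$ stability of a variant of KSG was shown in [6], and maximal functions were used to analyze KL in [11].

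## 6 Proof of Theorem 1 on the KL and KSG estimators

A *resolution* is a number $K=2^{jd}$ with $j\ge0$ an integer. It divides $\Omega$ into $K$ dyadic cubes, called cells. We write $f_K$ for the function that equals the average of $f$ on each cell.

**Lemma 1.** *Let $f\in\mathcal P$, extended by zero. Then $\|f(\cdot+v)-f\|_1\lesssim|v|$, and the same holds for the marginals. Consequently $\|f-f_K\|_1\lesssim K^{-1/d}$.*

**Lemma 2.** *The average over $i$ of a function of $Z_i$ and its $k$ nearest neighbors, bounded by $W$ in absolute value, is $O(kW)$-stable. KSG is $O(\log N)$-stable. For $f\le b$, KL is within $O(1/N)$ in $\ell_2$ of an $O(\log N)$-stable estimator.*

By the Efron–Stein inequality, a $V$-stable estimator has variance at most $V^2/N$. It remains to bound the bias.

Let $R=(C_1\log N/N)^{1/d}$ with $C_1$ large. Let $D_f(z)$ be the supremum over $r\le R$ of the average of $|f-f(z)|$ on the ball $B(z,r)$. This supremum is at most $2^d$ times the sum of the averages over the radii $2^{-j}R$, $j\ge0$. Lemma 1 therefore gives $\mathbb ED_f(Z_1)\lesssim R$, and likewise for the marginals.

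Call $z$ *good* if $f(z)\ge a$ and $D_f(z)\le a/2$. For KSG, require the same of both marginals. By Markov's inequality, $Z_1$ is good with probability $1-O(R)$. For good $z$, a binomial tail bound gives $\mathbb P(\rho_1>R\mid Z_1=z)\le N^{-2}$. Let $\mathcal G$ be the event that $Z_1$ is good and $\rho_1\le R$.

Let $U$ be the probability mass of $B(Z_1,\rho_1)$. Given $Z_1$, it has the $\mathrm{Beta}(k,N-k)$ law. Hence $\mathbb E\log U=\psi(k)-\log N+O(1/N)$, and $\log U$ has conditional $L^2$ norm $O(\log N)$.

**KL.** Up to $O(1/N)$, the bias is the mean of $\log\big(f(Z_1)v_d\rho_1^d/U\big)$. This variable is $O(D_f(Z_1))$ on $\mathcal G$ and is always $O(1+|\log U|)$. The bias is therefore $O(R\log N)$.

**KSG.** Let $U_X$ and $U_Y$ be the marginal masses of the balls of radius $\rho_1$ around $X_1$ and $Y_1$. As in [7], given $Z_1$ and $\rho_1$,

$$
n_{x,1}=k+S,\qquad S\sim\mathrm{Bin}\Big(N-k-1,\ \frac{U_X-U}{1-U}\Big).
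$$

On $\mathcal G$ we have $U\asymp\rho_1^d$ and $U_X\asymp\rho_1^{d_x}$, so $S$ has mean $\mu=NU_X(1+O(R))$. Also $\log(1+S)\le\psi(n_{x,1}+1)\le\log(k+1+S)$ and $\mathbb E(1+S)^{-1}\le1/\mu$. Jensen's inequality gives

$$
\log\mu\le\mathbb E[\psi(n_{x,1}+1)\mid Z_1,\rho_1]\le\log(\mu+k+1).
$$

Since $d_x<d$, we have $\mathbb E[\mu^{-1};\mathcal G]\lesssim N^{-1}\mathbb EU^{-d_x/d}\lesssim N^{-d_y/d}\le R$. The same bounds hold for $Y$. At a cost of $O(R)$ in expectation, the first summand of KSG may thus be replaced on $\mathcal G$ by

$$
\big(\psi(k)-\log N-\log U\big)+\log\frac{U}{U_XU_Y}.
$$

The bracket has mean $O(1/N)$. Volumes of $\ell_\infty$ balls multiply, so on $\mathcal G$ the last term equals $\log\frac{f}{f_Xf_Y}(Z_1)+O(D_f+D_{f_X}+D_{f_Y})$. The KSG summand is always $O(\log N)$, and $\log\frac f{f_Xf_Y}(Z_1)$ is bounded. The complement of $\mathcal G$ therefore contributes $O(R\log N)$. ∎

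### 6.1 Proof of Lemma 1

Take a line parallel to a coordinate axis that meets $\Gamma$ in $j$ points. These cut its part in $(0,1)^d$ into at most $j+1$ intervals. On such an interval of length $l$, the mean value theorem gives $|f'|\le b/l+Ll$. Including the jumps, the variation of $f$ along the line is at most $(2j+3)b+L$.

By Eilenberg's inequality [19, Theorem 7.7], the integral of $j$ over all parallel lines is at most a constant times the Hausdorff measure of $\Gamma$. This proves the translation bound along each axis, and hence for all $v$. Integrating out variables gives it for the marginals. Finally,

$$
\|f-f_K\|_1\le K\int_{\|v\|_\infty\le K^{-1/d}}\|f(\cdot+v)-f\|_1\,dv\lesssim K^{-1/d}.\qquad∎
$$

### 6.2 Proof of Lemma 2

Partition the nonzero vectors into finitely many cones, in each of which any two unit vectors are at distance less than one. If $u$ and $v$ lie in one cone and $\|u\|\le\|v\|$, then $\|u-v\|<\|v\|$. It follows that a point is among the $k$ nearest neighbors of $O(k)$ others, which proves the first claim.

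For KSG, insert a point $(x,y)$ into a sample of size $N-1$. This adds one summand and changes $O(k)$ radii, and each summand is $O(\log N)$. For any other $i$, the term $\psi(n_{x,i}+1)$ changes only if $\|X_i-x\|\le\rho_i$, and then by $1/(n_{x,i}+1)$. If this $X_i$ is the $l$-th closest to $x$ in its cone with apex $x$, then $n_{x,i}\ge l-1$. These changes add up to $O(\sum_{l\le N}1/l)=O(\log N)$, and likewise for $Y$. Two samples that differ in one point arise from the same smaller sample by such insertions.

For KL, replacing $\rho_i$ by $\max\{\rho_i,N^{-3}\}$ makes each summand $O(\log N)$. Since $\mathbb P(\rho_1\le t)\lesssim Nt^d$, the change has second moment $O(N^{-2})$. ∎

## 7 Proof of Theorem 2 on stable estimators

We first define two families of densities that serve in all the lower bounds.

**Holes.** Remove $\alpha K$ cells at resolution $K$, and let $f_S$ be uniform on the remaining set $S$. Then $H(f_S)=\log(1-\alpha)$. The boundaries of the removed cells have area $O(\alpha K^{1/d})$. Hence $f_S$ satisfies Assumption 1(a) and (b) if $\alpha\le c_0K^{-1/d}$, for a small constant $c_0$.

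**Bumps.** Let $t_0=\min\{1-a,b-1\}$. Choose $\zeta_1:[0,1]\to[-t_0/b,1]$ with integral zero and equal to one on an interval. Put $\zeta(z)=\prod_{i=1}^d\zeta_1(z_i)$, and let $\zeta_Q$ be $\zeta$ rescaled to the cell $Q$. For coefficients $t_Q\in[a-1,b-1]$, set

$$
f_{\mathbf t}=1+\sum_Qt_Q\zeta_Q .
$$

This is a density with values in $[a,b]$. For $d\ge2$ its marginals are uniform, so $I(f_{\mathbf t})=-H(f_{\mathbf t})$. Moreover,

$$
H(f_{\mathbf t})=\frac1K\sum_Q\Phi(t_Q),\qquad \Phi(t)=\int\varphi(1+t\zeta),\qquad -\Phi(t)\asymp t^2, \tag{3}
$$

because $\Phi(0)=\Phi'(0)=0$ and $-\Phi''\asymp1$.

For $\mathcal P_+$ we take $\zeta_1$ to be a step function. Then $f_{\mathbf t}\in\mathcal P_+$ whenever the fraction of nonzero $t_Q$ is at most $c_0K^{-1/d}$, after decreasing $c_0$.

**Coupling.** Draw $f$ from a prior, and then draw the sample from $f$. Suppose that for each $i$, the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$ has expected total variation distance at most $\tau$ from the uniform law.

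Successively couple each $Z_i$ maximally with a uniform point $Z_i'$, drawing the two independently from the residual densities when they differ. The $Z_i'$ are i.i.d. uniform, and the expected number of disagreements is at most $N\tau$. Exchange the disagreeing points one at a time. The $N+1$ points in each exchange have an absolutely continuous law, so stability applies and gives

$$
|\mathbb E_{\rm prior}\widehat T-\mathbb E_{f\equiv1}\widehat T|\le V\tau. \tag{4}
$$

Now let $\alpha=\lfloor c_0K^{1-1/d}\rfloor/K$.

For $\mathcal P_{\rm tr}$, remove a uniformly random set of $\alpha K$ cells. The conditional density of $Z_i$ is $1/(1-\alpha)$ on the cells already occupied, and is a constant at most one elsewhere. Thus $\tau\le2\alpha N/K$.

For $\mathcal P_+$, fix $\alpha K$ cells, give them independent fair coefficients $t_Q=\pm t_0$, and put $t_Q=0$ elsewhere. The conditional density differs from one only on chosen cells that are already occupied. Their expected number is at most $\alpha N$, so $\tau\le\alpha N/K$.

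In both cases, every density in the prior has $-H(f)\gtrsim\alpha$, whereas $H(1)=0$. Take the smallest resolution $K\ge CNV$, with $C$ large. Then (4) is at most half of this gap. The absolute bias at $f\equiv1$, or at some density in the prior, must be $\gtrsim\alpha\asymp(NV)^{-1/d}$. ∎

## 8 Proof of Theorem 3 on truncated densities

In all remaining upper bounds we work with a fixed number $J$ of independent Poisson processes of intensity $N_0f$, where $N_0=N/(2J)$. These can be generated from the $N$ samples except on an event of probability $e^{-cN}$. Final entropy estimates are clipped to $[-\log b,0]$, so this event is negligible. Averaging over the auxiliary randomness does not increase the risk.

### 8.1 Upper bound

Let $h_0$ be the largest power of two not exceeding $N^{-1/(d+2)}$, and put $\varepsilon=h_0^2$. Below, $h$ ranges over the powers of two in $[h_0,1]$. Let $\delta_h$ be the largest power of two not exceeding $\varepsilon h^{1/d-1}$. Then

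$$
\delta_h\le h,\qquad \sum_hh\delta_h\lesssim\varepsilon,\qquad \frac1{N^2\delta_h^d}\asymp\varepsilon^2h^{d-1}. \tag{5}
$$

Write $f^\delta$ for the cell average of $f$ at side length $\delta$. Let $\hat f_1^\delta,\dots,\hat f_4^\delta$ be its unbiased histogram estimates from four processes. On a cell where $f^\delta=u$, and with $\lambda=N_0\delta^d$,

$$
\mathrm{Var}(\hat f_1^\delta\hat f_2^\delta)=2u^3/\lambda+u^2/\lambda^2. \tag{6}
$$

**The pilot.** On a cell $Q$ of side $h$ with $\mu_1=\int_Qf>0$, define

$$
\mu_2=\int_Q(f^{\delta_h})^2,\qquad r_h=\frac{\mu_2}{\mu_1},\qquad \Delta_h=\frac1{\mu_1}\int_Q(f-f^{\delta_h})^2 .
$$

We regard $r_h$ and $\Delta_h$ as piecewise constant functions. Both are nonnegative. Their sum $\int_Qf^2/\int_Qf$ is a weighted average of $g$ over $Q$. With $L_1=L\sqrt d$, it follows that

$$
g-2L_1h-\Delta_h\ \le\ r_h-L_1h\ \le\ g\qquad\text{on }Q. \tag{7}
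$$

Let $\hat\mu_1=\int_Q\hat f_1^{\delta_h}$ and $\hat\mu_2=\int_Q\hat f_1^{\delta_h}\hat f_2^{\delta_h}$. Put $\hat r_h=\min\{\hat\mu_2/\hat\mu_1,b\}$, with $0/0=0$. The pilot $\hat g$ is $\max_h(\hat r_h-L_1h)$, clipped to $[a,b]$. By (7), almost everywhere on $S$,

$$
|\hat g-g|\le\max_h|\hat r_h-r_h|+\min_h(2L_1h+\Delta_h). \tag{8}
$$

**The deterministic term of (8).** We claim that

$$
\min_h(h+\Delta_h)^2\lesssim h_0^2+\sum_hh\Delta_h .
$$

This is clear if $\Delta_{h_0}\le h_0$. It is also clear if $\Delta_1>1$, because $\Delta_1\le b$. Otherwise some $h$ has $\Delta_h>h$ and $\Delta_{2h}\le2h$, and then $(2h+\Delta_{2h})^2\le16h\Delta_h$.

By Lemma 1, $\int f\Delta_h=\|f-f^{\delta_h}\|_2^2\lesssim\delta_h$. Together with (5), this gives $\int f\min_h(h+\Delta_h)^2\lesssim\varepsilon$.

**The random term of (8).** Whether or not the ratio is clipped,

$$
\mu_1|\hat r_h-r_h|\le|\hat\mu_2-\mu_2|+b|\hat\mu_1-\mu_1|.
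$$

By (5) and (6), the right side has second moment $\lesssim\mu_1(N^{-1}+\varepsilon^2h^{d-1})$. The variable $W_h=\int f(\hat r_h-r_h)^2$ is a sum of at most $h^{-d}$ independent terms, each in $[0,b^3h^d]$. Hence

$$
\mathbb EW_h\lesssim h^{-d}(N^{-1}+\varepsilon^2h^{d-1})\lesssim\varepsilon\frac{h_0}h,\qquad
\mathrm{Var}\,W_h\le b^3h^d\,\mathbb EW_h\lesssim N^{-1}+\varepsilon^2h^{d-1}.
$$

Therefore $\sum_h(\mathbb EW_h^2)^{1/2}\lesssim\varepsilon+N^{-1/2}\log N\lesssim\varepsilon$, since $d\ge3$. Combining the two terms, $\int f(\hat g-g)^2$ has $L^2$ norm $O(\varepsilon)$.

**The estimator.** Set

$$
\widehat H=1-\int\hat f_3^\varepsilon\log\hat g-\int\hat f_3^\varepsilon\hat f_4^\varepsilon/\hat g .
$$

The pilot is constant on cells of side $\varepsilon$. Given $\hat g$, the mean of $\widehat H$ therefore differs from $1-\int f\log\hat g-\int f^2/\hat g$ by $\int(f-f^\varepsilon)^2/\hat g\lesssim\varepsilon$. By (6), its conditional variance is $\lesssim N^{-1}+N^{-2}\varepsilon^{-d}\lesssim\varepsilon^2$. Equation (1) now gives an $\ell_2$ error of $O(\varepsilon)$.

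### 8.2 Lower bound

Let $K$ be the smallest resolution with $K\ge N^{2d/(d+2)}$. Put $\alpha=\lfloor cK^{1-1/d}\rfloor/K$ with $c$ small. We compare $f\equiv1$ with the mixture of the densities $f_S$ over uniformly random sets of $\alpha K$ holes.

Two independent sets of holes share a hypergeometric number $G$ of cells, with mean $\alpha^2K$. Its moment generating function is at most that of $\mathrm{Bin}(\alpha K,\alpha)$ [10, Theorem 4]. Put $y=N/(K(1-\alpha)^2)$, which is at most one. The $\chi^2$ divergence between the two laws of the sample satisfies

$$
1+\chi^2=\mathbb E\Big(1+\frac{G-\alpha^2K}{K(1-\alpha)^2}\Big)^N
\le\mathbb Ee^{y(G-\alpha^2K)}
\le e^{\alpha^2K(e^y-1-y)}\le e^{16c^2}.
$$

For small $c$, their total variation distance is at most $1/2$. The entropies differ by at least $\alpha\asymp N^{-2/(d+2)}$, so Le Cam's method gives the lower bound.

### 8.3 Mutual information

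Section 9.1 shows that a marginal entropy in dimension $d'$ can be estimated with error $\widetilde O(N^{-\min\{1/d',1/2\}})$. If $|d_x-d_y|\le1$, this is $o(N^{-2/(d+2)})$ for both marginals. The minimax errors for $I$ and $H$ then differ by a negligible amount.

It remains to check that the prior of Section 8.2 respects Assumption 1(c). A slab of cells with fixed $X$-position, or fixed $Y$-position, contains at least $K^{1/d}$ cells. By Hoeffding's inequality, with probability at least $1-2Ke^{-c'K^{1/d}}$ no slab loses more than a fraction $1-a$ of its cells. Both marginals then lie in $[a,b]$. ∎

## 9 Proof of Theorem 4 on densities with jumps

For $u_-,u_+>0$, put $u(\theta)=u_+\cos^2(\theta/2)+u_-\sin^2(\theta/2)$. Then $u(\theta)=A|1+\xi e^{i\theta}|^2$, where

$$
A=\frac{(\sqrt{u_+}+\sqrt{u_-})^2}4,\qquad \xi=\frac{\sqrt{u_+}-\sqrt{u_-}}{\sqrt{u_+}+\sqrt{u_-}} .
$$

Thus $\log u(\theta)=\log A-2\sum_{j\ge1}(-\xi)^j\cos(j\theta)/j$. Multiplying by $-u(\theta)$ shows that, for $m\ge2$, the coefficient of $\cos m\theta$ in $\varphi(u(\theta))$ is

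$$
c_m(u_-,u_+)=-2A(-\xi)^m\Big(\frac1{m(m-1)}-\frac{\xi^2}{m(m+1)}\Big). \tag{9}
$$

Let $T_m$ be the Chebyshev polynomials rescaled to $[a,b]$. Taking $(u_-,u_+)=(a,b)$ gives $\xi=q$ and $\varphi=\sum_mc_mT_m$ on $[a,b]$, with $|c_m|\asymp q^m/m^2$ for $m\ge2$.

Put $M=\lceil\log N/\log(1/q)\rceil$ and $\varphi_M=\sum_{m\le M}c_mT_m$, so that $|\varphi-\varphi_M|\lesssim1/N$ on $[a,b]$. Let $n$ be the largest resolution not exceeding $N/(\log N)^{25}$. For a polynomial $w$, let $\|w\|$ be the supremum of $|w|$ on $[a,b]$, or on $[0,b]$ when $f$ may vanish.

**Lemma 3.** *Let $K\ge n$, and let $w$ have degree at most $m\le(\log N)^6$. For each cell $Q$ there is a function $\hat w_Q$ of the Poisson count in $Q$ that is unbiased for the value of $w(f_K)$ on $Q$ and satisfies $\mathbb E\hat w_Q^2\le e\|w\|^2(K/n)^m$.*

### 9.1 Upper bounds

We use only Assumption 1(a) and a bound $\|f-f_K\|_1\lesssim K^{-\beta}$ with $\beta\le1/2$. By Lemma 1, this holds with $\beta=1/d$ for the joint density, and with $\beta=\min\{1/d',1/2\}$ for a marginal of dimension $d'$.

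**One polynomial.** Let $w$ be as in Lemma 3, with $m\ge1$. Let $K$ be the largest resolution not exceeding $n^{1+(1-2\beta)/m}$, and estimate $\int w(f)$ by $K^{-1}\sum_Q\hat w_Q$.

Since $(K/n)^m\le K^{1-2\beta}$, the variance is at most $e\|w\|^2K^{-2\beta}$. By Markov's polynomial inequality $\|w'\|\lesssim m^2\|w\|$, the bias is $\lesssim m^2\|w\|K^{-\beta}$. The $\ell_2$ error is therefore

$$
\widetilde O\big(\|w\|\,N^{-\beta-\beta(1-2\beta)/m}\big). \tag{10}
$$

**Positive densities.** Apply (10) to each $T_m$ with $1\le m\le M$, and add the estimates with weights $c_m$. The inequality

$$
m\log(1/q)+\frac{\beta(1-2\beta)\log N}m\ge\kappa(\beta)\sqrt{\log N}
$$

shows that the total error is $\widetilde O(N^{-\beta}e^{-\kappa(\beta)\sqrt{\log N}})$.

**Densities that may vanish.** Let $p_j(u)$ be $u$ times the degree $j$ Chebyshev partial sum of $-\log u$. The $i$-th coefficient of that sum has size $2q^i/i$, and $|T_i|\le q^{-i}$ on $[0,b]$. Hence $\|p_j\|\lesssim M$ for $j\le M$. On $[a-M^{-2},b]$ we have $|T_i|\lesssim1$ for all $i\le M$.

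Let $D=\lceil4b^2M^4\log N\rceil$, and define the polynomial

$$
\chi(u)=\mathbb P\big(\mathrm{Bin}(D,u/b)\ge D(a-M^{-2}/2)/b\big).
$$

It takes values in $[0,1]$ on $[0,b]$. By Hoeffding's inequality, $\chi\le N^{-2}$ on $[0,a-M^{-2}]$ and $\chi\ge1-N^{-2}$ on $[a,b]$.

Take $m=\lfloor m_*\rfloor+1$, with $m_*$ from (2), and put $w=\chi\cdot(p_M-p_m)$. Then $w$ has degree $O(\log^5N)$ and $\|w\|\lesssim q^m$. The polynomial $p_m+w$ vanishes at zero and is within $O(1/N)$ of $\varphi$ on $[a,b]$. Applying (10) to $p_m$ and to $w$ gives the error

$$
\widetilde O\big(N^{-\beta-\beta(1-2\beta)/(m+1)}+q^mN^{-\beta}\big)=\widetilde O\big(N^{-\beta}e^{-\frac12\kappa(\beta)\sqrt{\log N}}\big).
$$

For mutual information, estimate the three entropies. Since $d\ge3$, the marginal exponents are strictly larger than $1/d$, and the joint entropy dominates the error.

### 9.2 Lower bound

We use the bumps of Section 7, through a lemma that will also serve for Besov classes.

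**Lemma 4.** *Let $K$ be a resolution, $0<\alpha\le1/2$, $0<\delta\le1$ and $m\ge2$ even, all depending on $N$, with either $\delta=1$ or $m=2$. Put $x=2b^2\delta^2N/K$. Suppose that:*

1. *$\mathcal F$ contains every $f_{\mathbf t}$ with all $|t_Q|\le b\delta$ and at most $2\alpha K$ nonzero coefficients;*
2. *$x\le1$ and $K\alpha^2x^m\le1/16$;*
3. *$\alpha Kq^{2m}/m^4\to\infty$.*

*Then $R_N(T;\mathcal F)\gtrsim\alpha\delta^2q^m/m^2$ for $T\in\{H,I\}$.*

Let $\beta=1/d<1/2$, and let $m$ be the least even integer with $m\ge1+m_*$. Let $K$ be the smallest resolution with $K\ge(2b^2N)^{m/(m-1+2\beta)}$. Take $\delta=1$ and $\alpha=cK^{-\beta}$ with $c$ small.

The first condition holds for $\mathcal P_+$ by Section 7. The second holds because $K\ge2b^2N$ and $K\alpha^2x^m\le c^2$. The third holds because $\alpha K\gtrsim\sqrt N$ and $m=O(\sqrt{\log N})$. Hence

$$
R_N(T;\mathcal P_+)\gtrsim\frac{q^m}{m^2}N^{-\beta-\beta(1-2\beta)/(m-1)}\gtrsim\frac{N^{-\beta}e^{-\kappa(\beta)\sqrt{\log N}}}{\log N}. \tag{11}
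$$

Since $\mathcal P_+\subset\mathcal P$, this proves Theorem 4. ∎

### 9.3 Proof of Lemma 3

Let $u$ be the value of $f_K$ on $Q$, and put $\lambda=N_0/K$. The count $S$ in $Q$ is Poisson with mean $\lambda u$. Obtain $\hat w_Q$ from $w$ by replacing each power $u^j$ with $S(S-1)\cdots(S-j+1)/\lambda^j$. This is unbiased.

The same rule estimates $v\mapsto e^{z(v-u)}$ by $E_z=e^{-zu}(1+z/\lambda)^S$, and $\mathbb EE_zE_{z'}=e^{uzz'/\lambda}$. Comparing coefficients in $z$ and $z'$ gives

$$
\mathbb E\hat w_Q^2=\sum_{j\le m}\frac{w^{(j)}(u)^2}{j!}\Big(\frac u\lambda\Big)^j .
$$

By Markov's polynomial inequality, $\|w^{(j)}\|\le(2m^2/(b-a))^j\|w\|$. Our choice of $n$ makes the $j$-th term at most $\|w\|^2(K/n)^j/j!$. ∎

### 9.4 Proof of Lemma 4

Define two priors, indexed by a sign, under which the $t_Q$ are independent. With probability $1-\alpha$, let $t_Q=0$. Otherwise let $t_Q$ be distributed as $t=\delta(u(\theta)-1)$, where $(u_-,u_+)=(a,b)$ and $\theta$ has density $(1\pm\cos m\theta)/\pi$ on $[0,\pi]$. The two laws of $t$ have the same moments of order less than $m$. Under either prior, $f_{\mathbf t}\in\mathcal F$ with probability $1-o(1)$.

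**Separation.** By (3), the prior means of $H(f_{\mathbf t})$ differ by

$$
\alpha\int c_m\big(1+\delta(a-1)\zeta(z),\ 1+\delta(b-1)\zeta(z)\big)\,dz .
$$

Since $m$ is even, (9) shows that the integrand is nonpositive. On $\{\zeta=1\}$, its size is $\asymp q^m/m^2$ if $\delta=1$, and $\asymp\delta^2$ if $m=2$. The means thus differ by some $\Delta\gtrsim\alpha\delta^2q^m/m^2$. By (3) and the third condition, the prior variances are $O(\alpha\delta^4/K)=o(\Delta^2)$.

**Indistinguishability.** Observe a Poisson process of intensity $2Nf_{\mathbf t}$. It supplies $N$ i.i.d. samples with probability $1-o(1)$, and the cells are independent under both mixtures.

In one cell, let $\Lambda_t$ be the likelihood ratio of coefficient $t$ against coefficient zero. Then $\mathbb E_0\Lambda_t\Lambda_{t'}=e^{\lambda tt'}$, where $\lambda=2N\|\zeta\|_2^2/K$. The mixture ratios $\Lambda_\pm=1-\alpha+\alpha\mathbb E_\pm\Lambda_t$ are at least $1/2$, and

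$$
\mathbb E_0(\Lambda_+-\Lambda_-)^2=\alpha^2\sum_{j\ge m}\frac{\lambda^j}{j!}(\mathbb E_+t^j-\mathbb E_-t^j)^2\le4\alpha^2x^m .
$$

The $\chi^2$ divergence in each cell is therefore at most $8\alpha^2x^m$, and the total Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, the two error probabilities of any test add up to at least $1/2$.

Test by choosing the prior mean nearer to $\widehat H$. It follows that $|\widehat H-H|\ge\Delta/4$ with probability at least $1/4-o(1)$ for some $f\in\mathcal F$. Since $I=-H$ on these densities, the bound also holds for $I$. ∎

## 10 Proof of Theorem 5 on Besov classes

Put $\sigma=s/d$, and let $\varepsilon_N$ denote the rate in the theorem.

### 10.1 Lower bound

Take $\zeta_1$ smooth, with compact support in $(0,1)$. If at most $2\alpha K$ coefficients are nonzero and all $|t_Q|\le b\delta$, then

$$
\|\Delta_v^rf_{\mathbf t}\|_p\lesssim\delta\alpha^{1/p}\min\{1,(|v|K^{1/d})^r\}\le\delta\alpha^{1/p}K^\sigma|v|^s .
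$$

So the first condition of Lemma 4 holds when $\delta\alpha^{1/p}K^\sigma$ is small enough.

If $sp/d<1/2$, the choices of Section 9.2 with $\beta=sp/d$ are admissible and give the bound (11).

If $\sigma<1/4$, take $m=2$, $\alpha=1/2$, $\delta=cK^{-\sigma}$ and the smallest resolution $K\ge N^{2/(1+4\sigma)}$. Then $K\alpha^2x^2\le b^4c^4$, and Lemma 4 gives $N^{-4\sigma/(1+4\sigma)}$.

Finally, compare $1+t\zeta$ at a small fixed $t>0$ and at $t+cN^{-1/2}$. The divergence between the two laws of the sample is $O(c^2)$, and $\Phi'(t)\ne0$. This gives the lower bound $N^{-1/2}$, which covers the remaining cases.

### 10.2 Upper bound

Fix an integer $J>d+d/s_0$. Let $\Pi_K$ be the orthogonal projection onto the functions that are polynomials of degree at most $s_1$ on each cell of resolution $K$.

**Lemma 5.** *For $f\in\mathcal B(s,p)$ and $1\le u\le J$,*

$$
\|f-\Pi_Kf\|_u^u\lesssim K^{-\sigma\min\{u,p\}},\qquad \|f-f_K\|_J^J\lesssim K^{-\beta}.
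$$

**Lemma 6.** *Let $w$, $m$ and $K$ be as in Lemma 3, and let $0\le t\le J-2$. For $0\le i\le t$, let $A_i$ be cell averaging or the projection $\Pi_{K_i}$, at a resolution $K_i\ge K$. The operator $A_0$ may also be the identity. Then $\int w(f_K)\prod_{i=0}^tA_if$ has an unbiased estimator with variance*

$$
\lesssim\frac{\|w\|^2}{n}\Big(\frac Kn\Big)^m\prod_{i=1}^t\frac{K_i}n .
$$

For each $B\in[1,n]$ we construct an estimator $\widehat H_B$, not depending on $s$, $p$ or $L$, such that

$$
\mathrm{Var}\,\widehat H_B=\widetilde O(B/N),\qquad
|\mathbb E\widehat H_B-H|=\widetilde O\big((NB)^{-2\sigma}+N^{-\beta}e^{-\tau\ell}\big), \tag{12}
$$

where $\ell=\sqrt{\log B}$ and $\tau=2\sqrt{\beta\log(1/q)}$.

**Resolutions.** Let $\beta_0=\min\{s_0/d,1/2\}$ and $\Upsilon=2J^2\sqrt{\log(1/q)/\beta_0}$. Let $\bar K$ be the largest resolution with $(\bar K/n)^J\le\min\{B,e^{\Upsilon\ell}\}$, and write $\bar f=f_{\bar K}$. For $0\le m\le M$, let $K_m$ be the largest resolution in $[n,\bar K]$ with $(K_m/n)^m(\bar K/n)^J\le B$. Then

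$$
(\bar K/n)^{-\beta/J}\lesssim e^{-\tau\ell},\qquad
q^m(K_m/n)^{-\beta}\lesssim e^{-\tau\ell}\quad\text{whenever }K_m<\bar K. \tag{13}
$$

Both bounds are trivial if $\ell\le\Upsilon$. Otherwise, the first follows from $\Upsilon\beta/J^2\ge\tau$. For the second, maximality gives $2^dK_m/n\ge e^{(\ell-\Upsilon)^2/m}$, and $m\log(1/q)+\beta(\ell-\Upsilon)^2/m\ge\tau(\ell-\Upsilon)$.

**Decomposition.** For a polynomial $w$ of degree $m$, write its Taylor polynomial about $y$ as

$$
w[y](v)=\sum_{t<J}\frac{w^{(t)}(y)}{t!}(v-y)^t=\sum_{t<J}w_t(y)v^t .
$$

Each $w_t$ has degree at most $m$, and $\|w_t\|\lesssim(m+1)^{2J}\|w\|$. We approximate $H(f)$ by $S_1-S_2+S_3$, where

$$
S_1=\int\varphi_M[f_n](f),\qquad S_2=\int\varphi_M[f_n](\bar f),\qquad S_3=\sum_{m\le M}c_m\int T_m[f_{K_m}](\bar f).
$$

The $J$-th derivative of $\varphi_M$ is bounded on $[a,b]$ uniformly in $M$. The function $v\mapsto\varphi_M(v)-\varphi_M[f_n](v)$ therefore has derivative $O(|v-f_n|^{J-1})$. Hölder's inequality, Lemma 5 and (13) give

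$$
\begin{aligned}
\Big|\int\varphi_M(f)-\int\varphi_M(\bar f)-S_1+S_2\Big|
&\lesssim\int|f-\bar f|\,\big(|f-f_n|+|f-\bar f|\big)^{J-1}\\
&\lesssim n^{-\beta}(\bar K/n)^{-\beta/J}\lesssim n^{-\beta}e^{-\tau\ell}.
\end{aligned}
$$

In $\int\varphi_M(\bar f)-S_3$, the $m$-th term vanishes if $K_m=\bar K$. Otherwise it is

$$
\lesssim q^mm^{2J}\|\bar f-f_{K_m}\|_J^J\lesssim m^{2J}q^mK_m^{-\beta}.
$$

By (13), we conclude that $H(f)=S_1-S_2+S_3+\widetilde O(N^{-\beta}e^{-\tau\ell})$. Lemmas 3 and 6 give unbiased estimators of $S_2$ and $S_3$ with variance $\widetilde O(B/N)$.

**The term $S_1$.** This is a fixed linear combination of integrals

$$
\int w_t(f_n)\,(\Pi_nf)^{t-u}(f-\Pi_nf)^u,\qquad 0\le u\le t<J,
$$

where the $w_t$ come from $w=\varphi_M$. The factors $w_t(f_n)$ and $\Pi_nf$ are uniformly bounded. Lemmas 3 and 6 handle $u\le1$ without bias.

For $u\ge2$, let $K'$ be the largest resolution with $(K'/n)^{u-1}\le B$. Write $f-\Pi_nf=D+E$ with $E=f-\Pi_{K'}f$, and replace $(D+E)^u$ by $D^u+uD^{u-1}E$.

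After expansion, each product has at most $u$ factors other than $\Pi_nf$, and at most one of them is $f$. Let that factor, or else one of the finest resolution, play the role of $A_0f$. Lemma 6 then gives variance $\widetilde O(B/N)$.

With $p_u=\min\{u,p\}$, the replacement costs at most a constant times

$$
\|E\|_u^2\,(\|D\|_u+\|E\|_u)^{u-2}\lesssim n^{-\sigma p_u}B^{-2\sigma p_u/(u(u-1))}.
$$

If $u\ge p$, this is at most $n^{-\beta}B^{-2\beta/J^2}\lesssim n^{-\beta}e^{-\tau\ell}$. If $u<p$, it equals $(nB)^{-2\sigma}$ for $u=2$, equals $n^{-3\sigma}B^{-\sigma}$ for $u=3$, and is at most $n^{-4\sigma}$ for $u\ge4$. Each of these is at most $(nB)^{-2\sigma}$, because $B\le n$. This proves (12).

**Choice of $B$.** Take $B=N\varepsilon_N^2$, which lies in $[1,n]$. Then $NB\ge N^{2/(1+4\sigma)}$. Also $\ell^2\ge(1-2\beta)\log N-2\kappa(\beta)\sqrt{\log N}$, which implies $\tau\ell\ge\kappa(\beta)\sqrt{\log N}-O(1)$. By (12), the $\ell_2$ error is $\widetilde O(\varepsilon_N)$.

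**Adaptation.** Split the sample into $\lceil C\log N\rceil$ blocks. For each power of two $B$ allowed by the block size, let $\widetilde H_B$ be the median of the block estimates. The variance bound in (12) uses only $a\le f\le b$, so it provides a known bound $v_B^2=(\log N)^{C'}B/N$ for each block. By the inequalities of Chebyshev and Hoeffding, with probability $1-O(N^{-2})$ every median is within $2v_B$ of the expectation of the corresponding block estimate.

Let $B_*$ be the least $B$ for which the bias bound in (12) is at most $v_B$. Then $v_{B_*}=\widetilde O(\varepsilon_N)$. On the above event, $|\widetilde H_B-H|\le3v_B$ for all $B\ge B_*$.

Select the least $B$ such that $|\widetilde H_B-\widetilde H_{B'}|\le6v_{B'}$ for all $B'\ge B$. On the same event this choice is at most $B_*$, and its error is at most $9v_{B_*}$.

**Mutual information.** By Jensen's inequality, the marginals belong to $\mathcal B(s,p)$ in their own dimensions, where the rate is no slower. Estimating the three entropies proves the bound for $I$. ∎

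### 10.3 Proof of Lemma 5

The Whitney–Jackson inequality [5] states that the $L^p$ distance from $f$ to the piecewise polynomials of degree less than $r$ at resolution $K$ is $\lesssim\sup_{|v|\le K^{-1/d}}\|\Delta_v^rf\|_p$. The projections $\Pi_K$ are uniformly bounded on every $L^p$ and reproduce these polynomials. Hence $\|f-\Pi_Kf\|_p\lesssim K^{-\sigma}$. The first claim follows from Jensen's inequality when $u\le p$, and from the boundedness of $f-\Pi_Kf$ when $u>p$.

Since $\sigma J>1$, this gives $\|f-\Pi_Kf\|_J\lesssim K^{-\beta/J}$. Write $\Pi_Kf=\sum_{K'\le K}P_{K'}$, where $P_1=\Pi_1f$ and $P_{K'}=\Pi_{K'}f-\Pi_{K'/2^d}f$ for $K'>1$. Then $\|P_{K'}\|_J\lesssim K'^{-\beta/J}$.

By equivalence of norms on polynomials, $P_{K'}$ differs from its cell averages at resolution $K$ by $\lesssim(K'/K)^{1/d}\|P_{K'}\|_J$ in $L^J$. The cell averages of $\Pi_Kf$ are $f_K$, and $\beta/J<1/d$. Therefore

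$$
\|\Pi_Kf-f_K\|_J\lesssim\sum_{K'\le K}(K'/K)^{1/d}K'^{-\beta/J}\lesssim K^{-\beta/J}.\qquad∎
$$

### 10.4 Proof of Lemma 6

Use separate processes $\eta_0,\dots,\eta_t$ for the factors $A_if$, and one more for $\hat w_Q$. For $i\ge1$, the kernel $A_i(z,z')$ is $O(K_i)$ and vanishes unless $z$ and $z'$ share a cell of resolution $K_i$. Thus

$$
\hat f_i(z)=N_0^{-1}\sum_{Z\in\eta_i}A_i(z,Z)
$$

has mean $A_if(z)$ and second moment $\lesssim K_i/n$.

Put $G=\prod_{i=1}^t\hat f_i$. For each cell $Q$ of resolution $K$, let

$$
Y_Q=N_0^{-1}\sum_{Z\in\eta_0}A_0(\mathbf 1_QG)(Z).
$$

The operator $A_0$ is an orthogonal projection that preserves support in $Q$. Hence $\mathbb EY_Q=\int_Q\prod_{i=0}^tA_if$, and

$$
\mathbb EY_Q^2\le\Big(\frac{b^2}K+\frac b{N_0}\Big)\,\mathbb E\int_QG^2\lesssim\frac1{nK}\prod_{i=1}^t\frac{K_i}n .
$$

The $K$ variables $\hat w_QY_Q$ are independent, and their sum is unbiased. Lemma 3 gives the stated variance. ∎
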